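# The Continuum Limit of Riemannian Composition of Diffusion Operators: Collapse, Dynamic Laplacians and Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian multi-resolution analysis (RMRA) decomposes a sequence of diffusion operators into matrix geometric means $\mathbf S$ and Riemannian differences $\mathbf F$. Its existing theory concerns shared eigenvectors and does not say what these operators estimate on a sampled manifold. In this paper, we determine their behavior for large samples and small kernel scales. We prove three results.

(i) *Without regularization the composition collapses.* For any two non-congruent real-analytic embeddings, and for a broad class of smooth views, $\|\mathbf S\|$ and $\|\mathbf F\|$ almost surely vanish faster than every power of the sample size.

(ii) *With a suitable ridge or rank truncation, RMRA converges to the Haar transform of the time-dependent Laplacian.* In particular, $\mathbf S$ recovers the dynamic Laplacian.

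(iii) *With a ridge, the eigenvalues and eigenvectors of $\mathbf F$ recover the finite-time Lyapunov exponent field.*

## 1 Introduction

Many datasets consist of points that are tracked over time or observed by several sensors. Each time frame, or view, induces a geometry on the points, which is commonly represented by a diffusion operator $\mathbf W_t$. Shnitzer, Wu and Talmon [21] proposed to combine such operators using the affine-invariant geometry of symmetric positive-definite (SPD) matrices. Their low-pass operator is the geodesic midpoint $\mathbf S=\mathbf W_1\#\mathbf W_2$, and their high-pass operator is $\mathbf F=\mathrm{Log}_{\mathbf S}(\mathbf W_1)$. Repeating the construction on a dyadic tree gives RMRA. In their fluid-flow experiment, $\mathbf S$ found coherent sets, while $\mathbf F$ highlighted rapidly changing structures such as the boundaries of these sets.

A manifold learning method is usually justified by identifying the operator that it approximates. To our knowledge, this has not been done for Riemannian composition. The difficulty is that $\mathbf S$ involves the inverses of extremely ill-conditioned matrices, so convergence of each $\mathbf W_t$ says little about $\mathbf S$.

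In this work, we identify the limit for $N$ independent samples and kernel scale $\sigma=N^{-\alpha}$. Our first result is that the limit of the exact composition is zero. For every $0<\alpha<1/d$, where $d$ is the intrinsic dimension, two real-analytic embeddings obey a dichotomy. Either they are congruent and $\mathbf W_1=\mathbf W_2$, or $\|\mathbf S\|+\|\mathbf F\|=O(N^{-L})$ for every $L$. Even the components that the views have in common disappear.

The proof uses the square root in the symmetric normalization of $\mathbf W_t$. The empirical degree functions have complex zeros, and a surviving eigenvector would force a function with simple zeros to be nearly a perfect square.

Our other two results show that regularization restores the intended behavior. Let $\epsilon=\sigma^2/4$ and let $\mathcal L_t$ be the Laplacian of frame $t$. On smooth functions,
$$
\mathbf S\approx \mathbf I-\epsilon\,\frac{\mathcal L_1+\mathcal L_2}{2},\qquad \mathbf F\approx\epsilon\,\frac{\mathcal L_2-\mathcal L_1}{2},
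$$
and likewise at every level of the tree. For $\mathbf S$ the convergence is spectral. Thus the wavelet analogy of [21] becomes an identity in the limit.

The leading eigenvectors of $\mathbf F$ follow a different law. Their eigenvalues tend to $e^{-1}\tanh\Lambda$, where $\Lambda$ is the largest logarithmic stretching between the frames, and they concentrate where that stretching occurs. The two filters therefore compute two standard descriptions of coherent structures in flows: the dynamic Laplacian and the finite-time Lyapunov exponents.

Section 2 discusses related work and Section 3 contains background. Section 4 defines the regularized algorithms and their limits, which are illustrated in Section 5. The theorems are stated and proved in Section 6, and Section 7 concludes.

## 2 Related work

### 2.1 Continuum limits of diffusion operators

A single diffusion operator approximates the Laplace–Beltrami operator pointwise [7] and spectrally [9]; see also [12, 13]. Limits are also known for sums and products of diffusion operators [8, 18, 20, 22]. In particular, Banisch and Koltai [4] related averages of diffusion operators to the dynamic Laplacian of Froyland [11], whose geometry was studied in [15]. These constructions do not invert the kernels. Finite-time Lyapunov exponents are surveyed in [14].

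Our proof of Theorem 2 follows the variational approach of [13]. The semiclassical view of a single graph Laplacian, which we use for Theorem 3, appears in [17].

### 2.2 Riemannian composition of kernels

The analyses in [16, 21] treat a fixed pair of matrices with equal or nearly equal eigenvectors. Arbel, Steinerberger and Talmon [2] recently proved identifiability and stability results for the related interpolation $\mathbf A^{1-p}\mathbf B^p$, again for fixed matrices. Lie–Trotter formulas for operator means suggest that geometric means should average generators, but they do not cover two unbounded generators; see [3].

It is classical that parallel sums and geometric means are supported on intersections of operator ranges [1, 10]. The fixed-rank mean of [6] avoids this loss of rank, and [21] adopts it for numerical reasons. Diffusion operators, however, have full rank, and their leading eigenvectors may nearly coincide. Their collapse requires a quantitative argument. Ours uses sampling inequalities [23] and a transversality estimate in the spirit of the quantitative Bulinskaya lemma of [19].

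## 3 Preliminaries

### 3.1 Riemannian Structure of SPD Matrices

For SPD matrices and $p\in[0,1]$, let
$$
\mathbf A\#_p\mathbf B=\mathbf A^{1/2}(\mathbf A^{-1/2}\mathbf B\mathbf A^{-1/2})^p\mathbf A^{1/2},\qquad
\mathrm{Log}_{\mathbf S}(\mathbf A)=\mathbf S^{1/2}\log(\mathbf S^{-1/2}\mathbf A\mathbf S^{-1/2})\mathbf S^{1/2},
$$
and write $\#=\#_{1/2}$. The operation $\#_p$ is monotone in both arguments and commutes with congruence and inversion. Moreover, $\mathbf A\#\mathbf B\le(\mathbf A+\mathbf B)/2$ [5].

Let $\mathbf S=\mathbf A\#\mathbf B$, $\mathbf F=\mathrm{Log}_{\mathbf S}(\mathbf A)$ and $\mathbf X=\log(\mathbf S^{-1/2}\mathbf A\mathbf S^{-1/2})$. Then
$$
\mathbf A\#_p\mathbf B=\mathbf S^{1/2}e^{(1-2p)\mathbf X}\mathbf S^{1/2},\qquad \mathbf F=\mathbf S^{1/2}\mathbf X\mathbf S^{1/2},\qquad \mathbf S-\mathbf B\le\mathbf F\le\mathbf A-\mathbf S, \tag{1}
$$
where the inequalities follow from $1-e^{-x}\le x\le e^x-1$.

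The parallel sum is $\mathbf A:\mathbf B=(\mathbf A^{-1}+\mathbf B^{-1})^{-1}$. If $\mathbf A,\mathbf B\le\mathbf I$, then
$$
\|\mathbf S\|+\|\mathbf F\|\le C\,\|\mathbf A:\mathbf B\|^{1/4}. \tag{2}
$$
To see this, put $\mathbf C=\mathbf A+\mathbf B$ and $\mathbf Z=\mathbf C^{-1/2}\mathbf A\mathbf C^{-1/2}$. The matrices $\mathbf A:\mathbf B$, $\mathbf S$ and $\mathbf F$ equal $\mathbf C^{1/2}\varphi(\mathbf Z)\mathbf C^{1/2}$, where $\varphi(z)$ is, respectively,
$$
z(1-z),\qquad \sqrt{z(1-z)},\qquad \tfrac12\sqrt{z(1-z)}\log\tfrac z{1-z}.
$$
The last two are bounded in modulus by $C(z(1-z))^{1/4}$, and Hölder's inequality gives (2).

### 3.2 Diffusion Operator

Let $\mathcal M$ be a compact connected smooth $d$-manifold without boundary, with an auxiliary metric. Let $x_1,x_2,\dots$ be independent samples from a probability measure $\mu$ with a smooth positive density. The views are smooth maps $\iota_t:\mathcal M\to\mathbb R^{n_t}$, $t=1,\dots,T$, whose differentials are nowhere zero. Here $T$ is a fixed power of two. Throughout, $\sigma=N^{-\alpha}$ and $\epsilon=\sigma^2/4$. Constant factors in the kernel scales can be absorbed into the views.

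Define
$$
K_t(x,y)=e^{-|\iota_t(x)-\iota_t(y)|^2/\sigma^2},\qquad a_t(x)=\sum_{j=1}^NK_t(x,x_j),\qquad b_t(x)=\sum_{j=1}^N\frac{K_t(x,x_j)}{a_t(x_j)}.
$$
The twice-normalized diffusion operator of [21] is
$$
\mathbf W_t[i,j]=\frac{K_t(x_i,x_j)}{\sqrt{(a_tb_t)(x_i)\,(a_tb_t)(x_j)}}. \tag{3}
$$
It is similar to a stochastic matrix, so $\|\mathbf W_t\|=1$. It is almost surely SPD, because the points $\iota_t(x_i)$ are almost surely distinct. At the sample points, $a_t\ge1$ and $1\le a_tb_t\le N^2$.

## 4 Regularized Riemannian Multi-resolution Analysis

### 4.1 Ridge and fixed-rank compositions

We index the tree by dyadic blocks $J\subseteq\{1,\dots,T\}$, with earlier half $J_-$ and later half $J_+$. *RMRA with ridge* $\delta\in[0,1)$ is defined by
$$
\mathbf S_{\{t\}}=\mathbf A_t:=(1-\delta)\mathbf W_t+\delta\mathbf I,\qquad \mathbf S_J=\mathbf S_{J_-}\#\mathbf S_{J_+},\qquad\mathbf F_J=\mathrm{Log}_{\mathbf S_J}(\mathbf S_{J_-}).
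$$
For $\delta=0$, these are Algorithms 1 and 2 of [21].

*RMRA with rank* $r$ uses Algorithm 3 of [21] at each node. The leaf $\mathbf S_{\{t\}}$ retains the $r$ leading eigenpairs of $\mathbf W_t$. At a block $J$, choose orthonormal bases $\mathbf U_\pm$ of the ranges of $\mathbf S_{J_\pm}$ with $\mathbf U_-^\top\mathbf U_+=\cos\boldsymbol\Theta$, where $\boldsymbol\Theta$ is the diagonal matrix of principal angles. Put
$$
\mathbf R_\pm=\mathbf U_\pm^\top\mathbf S_{J_\pm}\mathbf U_\pm,\qquad\mathbf R=\mathbf R_-\#\mathbf R_+,\qquad\mathbf U=(\mathbf U_-+\mathbf U_+)\big(2\cos(\boldsymbol\Theta/2)\big)^{-1},
$$
$$
\mathbf S_J=\mathbf U\mathbf R\mathbf U^\top,\qquad\mathbf F_J=\mathbf U_-\mathrm{Log}_{\mathbf R}(\mathbf R_-)\mathbf U_-^\top. \tag{4}
$$
The ridge recursion is the special case $\mathbf U=\mathbf U_\pm=\mathbf I$ of (4).

### 4.2 The limiting objects

Suppose that the views are embeddings. Let $g_t$ be the induced metrics, $\Delta_t\le0$ their Laplace–Beltrami operators, and $q_t=d\mu/d\mathrm{vol}_{g_t}$. Define
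$$
\mathcal L_t\phi=-q_t^{-1/2}\Delta_t(q_t^{1/2}\phi),\qquad\mathcal L_J=\frac1{|J|}\sum_{t\in J}\mathcal L_t .
$$
These are nonnegative self-adjoint elliptic operators on $L^2(\mu)$. We denote the quadratic form of $\mathcal L_J$ on $H^1$ by $\mathcal E_J$. If the evolution preserves volume, then $q_t$ does not depend on $t$, and $-\mathcal L_J$ is unitarily equivalent to the dynamic Laplacian $|J|^{-1}\sum_{t\in J}\Delta_t$ of [11].

For a covector $\xi\in T_x^*\mathcal M$, put
$$
H_t(x,\xi)=|\xi|^2_{g_t},\qquad H_J=\frac1{|J|}\sum_{t\in J}H_t,\qquad\Lambda_J^\pm(x)=\frac12\max_{\xi\ne0}\log\frac{H_{J_\pm}(x,\xi)}{H_{J_\mp}(x,\xi)}.
$$
For $J=\{t,t+1\}$ and $f_t=\iota_{t+1}\circ\iota_t^{-1}$, we have $\Lambda_J^-=\log\|df_t\|$ and $\Lambda_J^+=\log\|(df_t)^{-1}\|$. These are the forward and backward finite-time Lyapunov exponents of one time step.

## 5 Illustrative Example: Shear Flow on a Torus

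Let $\mathcal M=(\mathbb R/2\pi\mathbb Z)^2$ with the uniform measure. Take $\iota_1(x,y)=(\cos x,\sin x,\cos y,\sin y)$ and $\iota_2(x,y)=\iota_1(x+\tau\sin y,\,y)$, where $\tau>0$. Let $\alpha<1/6$.

Without a ridge, Theorem 1 gives $\|\mathbf S\|\to0$, however small $\tau$ is. With the ridge $\delta=\sigma$, Theorem 2 shows that $(\mathbf I-\mathbf S)/\epsilon$ converges spectrally to
$$
-\partial_x^2-\tfrac12\partial_y^2-\tfrac12(\partial_y-\tau\cos y\,\partial_x)^2 .
$$
Here $2\sinh\Lambda^\pm=\tau|\cos y|$. By Theorem 3, the extreme eigenvalues of $\mathbf F$ tend to $\pm\tau/(e\sqrt{\tau^2+4})$. Their eigenvectors concentrate on the circles $y=0$ and $y=\pi$, where the shear is strongest.

## 6 Spectral Analysis

### 6.1 Collapse of the Exact Composition

**Definition 1.** The views $\iota_1,\iota_2$ are *nowhere congruent* if
$$
\Gamma(x,y)=|\iota_1(x)-\iota_1(y)|^2-|\iota_2(x)-\iota_2(y)|^2
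$$
does not vanish to infinite order at any diagonal point $(x,x)$.

This holds if the two pullback metrics differ at every point. For real-analytic views it fails only when $\Gamma\equiv0$, in which case $\mathbf W_1=\mathbf W_2$. The views need not be injective, so the common manifold model of [16, 22] is included.

**Theorem 1.** *Let $0<\alpha<1/d$ and let $\iota_1,\iota_2$ be nowhere congruent. For every $L>0$ there is $\beta>0$ such that, almost surely, for all large $N$, all $0\le\delta\le N^{-\beta}$ and all dyadic blocks $J\supseteq\{1,2\}$,*
$$
\|\mathbf S_J\|+\|\mathbf F_J\|\le N^{-L}.
$$

Informally, a leading eigenvector of $\mathbf S$ would have to equal both $u_1/\sqrt{a_1b_1}$ and $u_2/\sqrt{a_2b_2}$, with $u_1,u_2$ entire. This gives $u_1^2a_2b_2=u_2^2a_1b_1$. At a simple zero of $a_1$ where $b_1a_2b_2\neq0$, the left side vanishes to even order and the right side to odd order. The proof makes this contradiction quantitative.

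We use the following terms for sequences indexed by $N$, possibly along a subsequence. A sequence of numbers is:

- *moderate* if it is $O(N^C)$ for some $C$;
- *negligible* if it is $O(N^{-C})$ for every $C$;
- *substantial* if its modulus is eventually at least $N^{-C}$ for some $C$.

A sequence that is not negligible has a substantial subsequence. A sequence of entire functions is moderate, or negligible, if its supremum on each fixed disc is. By Cauchy's estimates, both properties pass to derivatives. All estimates below are for large $N$.

*Proof.* Put $\ell=\sigma\sqrt{\log N}$ and $h=C_0(\log N/N)^{1/d}$. Since $\alpha<1/d$,
$$
h\sqrt{\log N}/\sigma\le N^{-c}. \tag{5}
$$
Let $\mathcal G$ be the event that the sample is $h$-dense and $\mathbf W_1,\mathbf W_2$ are SPD. For large $C_0$, a covering argument gives $\mathbb P(\mathcal G^c)=O(N^{-3})$. Fix a deterministic $h$-dense set of at most $N$ *base points*. Constants will be uniform in the base point and in the sample.

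**Step 1: Complex curves.** For a base point $x$, let $\gamma_x$ be the curve from Proposition A.1. Put $v_t=(\iota_t\circ\gamma_x)'(0)$ and $\kappa_t=|v_t|^2\ge c$.

Choose $k_N\to\infty$ so slowly that the derivatives of all the curves $\iota_t\circ\gamma_x$ up to order $k_N+1$ are bounded by $\log N$. Let $P_t$ be the Taylor polynomial of $\iota_t\circ\gamma_x$ of degree $k_N$ at $0$. Set
$$
Y_t(y)=\iota_t(y)/\sigma\quad(y\in\mathcal M),\qquad Y_t(z)=P_t(\ell z)/\sigma\quad(z\in\mathbb C).
$$
For bounded real $s$, the difference $Y_t(s)-Y_t(\gamma_x(\ell s))$ is negligible. For bounded complex $z$,
$$
Y_t(z)=Y_t(x)+z\sqrt{\log N}\,v_t+O(\sigma\log^2N).
$$

Write $\zeta^2=\sum_k\zeta_k^2$. The formula $K_t(\cdot,\cdot)=\exp(-(Y_t(\cdot)-Y_t(\cdot))^2)$ now defines the kernel when either argument lies in $\mathcal M$ or in $\mathbb C$. Thus $a_t$ and $b_t$ also define entire functions, which are real on $\mathbb R$. For $z,w$ in a bounded set and $y\in\mathcal M$,
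$$
K_t(z,w)=(1+o(1))\,N^{-\kappa_t(z-w)^2}, \tag{6}
$$
$$
|\nabla_y^kK_t(z,y)|\le C_k\big(\sqrt{\log N}/\sigma\big)^kN^{\kappa_t(\operatorname{Im}z)^2}. \tag{7}
$$
For (7), note that $|K_t(z,y)|=\exp(|\operatorname{Im}Y_t(z)|^2-|\operatorname{Re}Y_t(z)-Y_t(y)|^2)$, and that $k$ derivatives contribute a factor of at most $C_k\sigma^{-k}(1+|Y_t(z)-Y_t(y)|)^k$.

**Step 2: Propagation of smallness.** Call a sequence $\psi\in C^\infty(\mathcal M)$ *tame* if
$$
\|\psi\|_{C^k}\le C_kN^C(\sqrt{\log N}/\sigma)^k\quad\text{for all }k,
$$
with $C$ independent of $k$. Call it *admissible* if $\psi=\Phi(Y_1,Y_2)$, where $\Phi$ is entire and $|\Phi(\zeta)|\le N^Ce^{C|\operatorname{Im}\zeta|^2}$. Both classes are rings.

Admissible sequences are tame by Cauchy's estimates, and through Step 1 they define moderate entire functions on $\mathbb C$. Examples are $a_t$, $b_t$, $K_t(x_j,\cdot)$ and, for bounded $z$, $K_t(z,\cdot)$ and $\partial_zK_t(z,\cdot)$. We need three facts.

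**(P1)** *A tame sequence that is negligible on an $h$-dense set $X$ is negligible on $\mathcal M$.*

This follows from (5) and the sampling inequality $\|\psi\|_\infty\le C_k(\max_X|\psi|+h^k\|\psi\|_{C^k})$, valid for each $k$ and small $h$. To obtain the latter, consider a coordinate cube of side $C_kh$. By Markov's polynomial inequality, the supremum on this cube of a polynomial of degree less than $k$ is at most twice its maximum over the points of $X$ in the cube. Apply this to the Taylor polynomial of $\psi$.

**(P2)** *An admissible sequence that is negligible on $\mathcal M$ is negligible on $\mathbb C$.*

The gradient of $\Phi$ is moderate on real space, so the sequence is negligible on $[-1,1]$. The two-constants theorem, applied in large discs slit along $[-1,1]$, gives the claim.

**(P3)** *On $\mathcal G$, the sequence $1/a_t$ is tame.*

Indeed, $a_t\ge e^{-1}$ on $\mathcal M$. Separating the terms with $|Y_t(\cdot)-Y_t(x_j)|>2\sqrt{\log N}$ gives $|\nabla^ka_t|\le C_k(\sqrt{\log N}/\sigma)^ka_t$. The chain rule finishes the argument.

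**Step 3: The degree functions have many zeros.** Let $\mathbb D=\{z:|z-2\mathrm iR|\le R\}$, where $R\ge1$ is a constant. We claim that $R$ can be chosen so that, on $\mathcal G$ and outside an event of probability $2N^{-4}$, each of $a_1,a_2$ has at least $2\log N$ zeros in $\mathbb D$, counted with multiplicity.

Fix $z\in\partial\mathbb D$ and regard $\Psi_z=a_t(z)N^{-\kappa_t(\operatorname{Im}z)^2}$ as a function of the sample. By (7), its first and second partial derivatives are at most $N^3$.

Let $y_0=\gamma_x(\ell\operatorname{Re}z)$. The derivative of $K_t(z,\cdot)$ along $\gamma_x$ at $y_0$ has modulus
$$
(2+o(1))\,\kappa_t\operatorname{Im}z\,\frac{\sqrt{\log N}}\sigma\,N^{\kappa_t(\operatorname{Im}z)^2}.
$$
On $\mathcal G$, some $x_j$ lies within $h$ of $y_0$. By (5) and (7), $|\nabla_{x_j}\Psi_z|\ge1$. Proposition A.2 now gives
$$
\mathbb P(\mathcal G,\ |\Psi_z|\le\tau)\le N^{C_1}\tau\qquad(\tau>0),
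$$
where $C_1$ *does not depend on $R$*.

Hence $\mathbb E[1_{\mathcal G}|\Psi_z|^{-1/2}]\le2N^{C_1}$. On $\mathcal G$ and outside an event of probability $N^{-4}$, the average of $|\Psi_z|^{-1/2}$ over $\partial\mathbb D$ is therefore at most $2N^{C_1+4}$. By concavity of the logarithm, the average of $\log|\Psi_z|$ is then at least $-(2C_1+9)\log N$.

On the concentric circle of radius $R/2$, (7) gives $\log|\Psi_z|\le2\log N$. The averages of $(\operatorname{Im}z)^2$ over the two circles differ by $3R^2/8$. By Jensen's formula, the number of zeros of $a_t$ in $\mathbb D$ is at least
$$
\big(\tfrac38\kappa_tR^2-2C_1-11\big)\frac{\log N}{\log2}.
$$
This proves the claim. Fix such an $R$, and let $\mathcal G_x\subseteq\mathcal G$ be the event that both zero counts hold.

**Step 4: The zeros are simple and not shared.** Put
$$
Q(z,w)=(Y_1(z)-Y_1(w))^2-(Y_2(z)-Y_2(w))^2,\qquad\rho(z)=\partial_w^{k_2}Q(z,0),
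$$
with $k_1,k_2$ as in Proposition A.1. For $G\in\{a_1',b_1,b_2\}$, let $Z=\mathbb D$. For $G=a_2$, let $Z=\{z\in\mathbb D:|\rho(z)|\ge N^{-C_2}\}$, where the constant $C_2$ is chosen below.

Consider the $\mathbb C^3$-valued function of the sample
$$
\Xi_z=\big(G(z),\,a_1(z),\,a_1(\bar z)\big).
$$
For $\theta=(\theta_0,\theta_1,\theta_2)\in\mathbb C^3$, differentiation gives $\nabla_{x_j}(\theta\cdot\Xi_z)=\nabla\psi(x_j)$, where
$$
\psi=\theta_0I_G+\theta_1K_1(z,\cdot)+\theta_2K_1(\bar z,\cdot),
$$
$$
I_{a_1'}=\partial_zK_1(z,\cdot),\qquad I_{a_2}=K_2(z,\cdot),\qquad I_{b_t}=\frac{K_t(z,\cdot)}{a_t}-\sum_i\frac{K_t(z,x_i)}{a_t(x_i)^2}K_t(x_i,\cdot).
$$

We claim that there is $C$ such that
$$
\max_j|\nabla\psi(x_j)|\ge N^{-C}\quad\text{on }\mathcal G_x,\ \text{for all }z\in Z\text{ and }|\theta|=1. \tag{8}
$$
Otherwise, along some sequence of base points, samples, points $z$ and unit vectors $\theta$, the gradient $\nabla\psi$ is negligible on the sample. By (P3), $\psi$ and its derivatives along smooth vector fields are tame. By (P1) and connectedness, $\psi-\theta_3$ is negligible on $\mathcal M$ for some moderate constant $\theta_3$.

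If $G=b_t$, then $a_t(\psi-\theta_3)$ is admissible, and so it is negligible on $\mathbb C$. At a zero $w_0\in\mathbb D$ of $a_t$ it equals $\theta_0K_t(z,w_0)$. By (6), $\theta_0$ is negligible, and we may discard the term $\theta_0I_G$.

In every case, (P2) now shows that the entire function
$$
\theta_0I(w)+\theta_1K_1(z,w)+\theta_2K_1(\bar z,w)-\theta_3
$$
is negligible, where $I(w)$ is $0$, $\partial_zK_1(z,w)$ or $K_2(z,w)$.

Take $w=z+s(1+\mathrm i)$ with $s>0$ fixed. By (6) and $\operatorname{Im}z\ge1$, the first two terms are $O(\log N)$, whereas $|K_1(\bar z,w)|\ge N^{4\kappa_1s}$. Since $s$ is arbitrary, $\theta_2$ is negligible.

Next take $w=z+s$. The first two terms are $O(N^{-cs^2}\log N)$, so $\theta_3$ is negligible. Dividing by $K_1(z,w)$, whose reciprocal is moderate, we find that $\theta_0I(w)/K_1(z,w)+\theta_1$ is negligible. There are three cases.

- If $G=b_t$, then $\theta_1$ is negligible. This contradicts $|\theta|=1$.
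- If $G=a_1'$, then $I/K_1=-2\kappa_1(z-w)\log N+o(1)$, and this ratio is exactly zero at $w=z$. Evaluating at $w=z$ and $w=z+1$ shows that $\theta_1$ and $\theta_0$ are negligible, again a contradiction.
- If $G=a_2$, then $I/K_1=e^{Q(z,w)}$. Evaluating at $w=z$ shows that $\theta_0+\theta_1$ is negligible, so $|\theta_0|\to2^{-1/2}$. Differentiating shows that $\partial_wQ(z,\cdot)$ is negligible. As $Q(z,z)=0$, both $Q(z,\cdot)$ and $\rho(z)$ are negligible. This contradicts $z\in Z$.

This proves (8). For every sample, the first and second partial derivatives of $\Xi_z$, and its derivative in $z$ regarded as a point of $\mathbb R^2$, are at most $N^C$; here we use $a_t(x_j)\ge1$. Apply Proposition A.2 at the $O(\tau^{-2})$ points of a $\tau$-net of $Z$. This gives
$$
\mathbb P\Big(\mathcal G_x,\ \inf_{z\in Z}|\Xi_z|\le\tau\Big)\le N^C\tau^{-2}\tau^3\qquad(0<\tau<1).
$$
Choose $\tau=N^{-C-4}$. Since $a_1(\bar z)=\overline{a_1(z)}$, we conclude that, on $\mathcal G_x$ and outside probability $N^{-4}$, we have $|G(z)|>\tau$ at every zero $z\in Z$ of $a_1$.

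It remains to choose $C_2$. The case $G=a_1'$ shows that the zeros of $a_1$ in $\mathbb D$ are simple and $N^{-C}$-separated. The polynomials $P_t$ are $O(\log N)$ on the unit disc, so uniformly on $\mathbb D$,
$$
\rho^{(k_1)}(z)=\sigma^{-2}\ell^{k_1+k_2}\Big(\partial_s^{k_1}\partial_{s'}^{k_2}\Gamma(\gamma_x(s),\gamma_x(s'))\big|_{s=s'=0}+o(1)\Big).
$$
By the Hermite–Genocchi formula, the divided difference of $\rho$ at any $k_1+1$ of these zeros is substantial. By separation, one of them satisfies $|\rho|\ge N^{-C_2}$ for a fixed $C_2$. With this choice, at most $k_1$ zeros lie outside $Z$.

A union bound now gives an event $\mathcal G^*\subseteq\mathcal G$ of probability $1-O(N^{-3})$ with the following property. For every base point, $a_1$ has $n=\lceil\log N\rceil$ distinct zeros $z_1,\dots,z_n\in\mathbb D$ at which
$$
|a_1'|,\ |b_1|,\ |a_2|,\ |b_2|\ \ge N^{-C}. \tag{9}
$$

**Step 5: The parity obstruction.** We show that for each $L$ there is $\beta$ such that, for large $N$,
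$$
\|\mathbf A_1:\mathbf A_2\|\le N^{-L}\quad\text{on }\mathcal G^*,\text{ for all }\delta\le N^{-\beta}. \tag{10}
$$
The theorem for $J=\{1,2\}$ then follows from (2) and the Borel–Cantelli lemma. For larger blocks it follows by induction, using (2) and $\mathbf A:\mathbf B\le\mathbf A$.

Suppose (10) fails for every $\beta$. Along a sequence of samples in $\mathcal G^*$ with negligible $\delta$, there are vectors $f$ with $f^\top f=1$ and $f^\top(\mathbf A_1^{-1}+\mathbf A_2^{-1})f\le N^L$. The vectors $c_t=\mathbf A_t^{-1}f$ satisfy
$$
(1-\delta)c_t^\top\mathbf W_tc_t+\delta\,c_t^\top c_t\le N^L,
$$
so $\delta c_t$ is negligible. Define
$$
u_t=\sum_je_t[j]K_t(\cdot,x_j),\qquad e_t[j]=\frac{(1-\delta)c_t[j]}{\sqrt{(a_tb_t)(x_j)}}.
$$
Write $e^{-\zeta^2}=\mathbb E\,e^{\mathrm i\omega\cdot\zeta}$ with $\omega\sim\mathcal N(0,2\mathbf I)$. The Cauchy–Schwarz inequality gives
$$
\Big|\sum_je_t[j]\,e^{-(\zeta-Y_t(x_j))^2}\Big|\le\Big(\sum_{i,j}e_t[i]e_t[j]K_t(x_i,x_j)\Big)^{1/2}e^{2|\operatorname{Im}\zeta|^2}\le N^{L/2}e^{2|\operatorname{Im}\zeta|^2}.
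$$
Thus $u_t$ is admissible. By (3),
$$
u_t(x_i)=\sqrt{(a_tb_t)(x_i)}\,\big(f[i]-\delta c_t[i]\big).
$$
Consequently the admissible sequence
$$
\Omega=u_1^2a_2b_2-u_2^2a_1b_1
$$
is negligible on the sample, and hence on $\mathcal M$. On the other hand, $\max_i|u_2(x_i)|\ge\frac12N^{-1/2}$. By (P1), after passing to a subsequence, $u_2$ is substantial at some base point. Use the complex curve through that point. Then $u_2(0)$ is substantial, and $\Omega$ is negligible on $\mathbb C$ by (P2).

We next find a zero $z_k$ at which $u_2$ does not vanish to high order. Let $B(z)=\prod_{k\le n}(1-z/z_k)$. Since $R\le|z_k|\le3R$, the sequence $B$ is moderate, and $|B|\ge3^n\ge N$ on $|z|=12R$. By the maximum principle, $a_1/B$ is moderate on $\mathbb D$. Hence (9) gives $|B'(z_k)|\ge N^{-C}$.

Choose a fixed integer $m\ge1$ such that $N^{-m}\max_{|z|=12R}|u_2|\le\frac12|u_2(0)|$. By the residue theorem,
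$$
\Big|u_2(0)+\sum_{k\le n}\operatorname{Res}_{z_k}\frac{u_2(z)}{zB(z)^m}\Big|\le\tfrac12|u_2(0)|.
$$
Each residue is a linear combination of the $u_2^{(l)}(z_k)$ with $l<m$. The coefficients are fixed polynomials in $1/z_k$, $1/B'(z_k)$ and derivatives of $B$ at $z_k$, so they are uniformly moderate. Therefore, along a subsequence, some derivative of $u_2$ of order less than $m$ is substantial at some $z_*\in\{z_1,\dots,z_n\}$.

Pass to a further subsequence on which each of the first $m$ Taylor coefficients of $u_1$ and $u_2$ at $z_*$ is negligible or substantial. Say that a function has *order* $l$ if its $l$-th coefficient is substantial and all earlier ones are negligible. Orders add under multiplication.

The function $u_2$ has some order $l<m$, so by (9) the function $u_2^2a_1b_1$ has order $2l+1$. If $u_1$ has an order $l'\le l$, then $u_1^2a_2b_2$ has order $2l'<2l+1$. Otherwise, all coefficients of $u_1^2a_2b_2$ up to index $2l+1$ are negligible. In both cases $\Omega$ has a substantial Taylor coefficient at $z_*$. This contradiction proves (10). $\square$

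**Remark 1.** In the example of Section 5, the leading unit eigenvectors of $\mathbf W_1$ and $\mathbf W_2$ differ by $O(\epsilon)$. Theorem 3 of [21], as stated in the arXiv version of January 2022, would then give $\|\mathbf S\|\to1$. That statement needs an additional conditioning assumption: its proof bounds the inverse of a non-symmetric matrix using its smallest eigenvalue.

For a direct check, let $\mathbf A,\mathbf B$ be $2\times2$ matrices with eigenvalues $1,\eta$ and leading eigenvectors $(\cos\vartheta,\pm\sin\vartheta)$. Then $\mathbf A\#\mathbf B=\sqrt\eta\,(\mathbf A+\mathbf B)/\sqrt{\det(\mathbf A+\mathbf B)}$. This tends to zero with $\eta$ for any small fixed $\vartheta>0$.

### 6.2 The Dynamic Laplacian and the Haar Transform

From now on, vectors carry the inner product $\langle f,f'\rangle=N^{-1}f^\top f'$, and functions are identified with their values on the sample. Proposition A.3 provides an isometry $V:\mathbb R^N\to L^2(\mu)$, which extends a vector to a piecewise constant function. Eigenvalues $\lambda_k$ of matrices are listed in decreasing order.

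**Theorem 2.** *Let the views be embeddings and let $0<\alpha<1/(d+4)$. Consider RMRA with either*

- **(R)** *a ridge satisfying $\delta\to0$ and $\delta/\sigma^2\to\infty$, or*
- **(T)** *a rank satisfying $r\asymp\sigma^{-d}$.*

*Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $\mathcal L_J$. Almost surely, for every dyadic block $J$ and every $k$,*
$$
\frac{1-\lambda_k(\mathbf S_J)}\epsilon\longrightarrow\nu_k .
$$
*Every subsequence has a further subsequence along which the extensions by $V$ of the $k$ leading orthonormal eigenvectors converge in $L^2(\mu)$ to corresponding orthonormal eigenfunctions. Moreover, for $|J|\ge2$ and fixed $\phi,\phi'\in C^\infty(\mathcal M)$, almost surely*
$$
\epsilon^{-1}\langle\phi,\mathbf F_J\phi'\rangle\longrightarrow\tfrac12\big\langle\phi,(\mathcal L_{J_+}-\mathcal L_{J_-})\phi'\big\rangle_{L^2(\mu)}.
$$

In other words, the two filters produce the Haar averages and details of $t\mapsto\mathcal L_t$. By Theorem 1, the rank truncation in [21] does more than prevent rounding errors: it changes the limit.

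*Proof.* Let $\mathcal D$ be the linear span of the given test functions and the eigenfunctions of all the $\mathcal L_J$. We work on the event of probability one on which Proposition A.3 holds for all $\phi\in\mathcal D$.

In case (T), Proposition A.3(ii) and Weyl's law give $\lambda_r(\mathbf W_t)\ge c$ and $\lambda_{r+1}(\mathbf W_t)\le1-c$. In this case we write $\delta=c$. Thus $\epsilon/\delta\to0$ in both cases.

Let $\mathbf P_J$ be the projection onto the range of $\mathbf S_J$, and let $\dagger$ denote the pseudo-inverse. We prove three statements by induction on $|J|$.

**(a)** $\delta\mathbf P_J\le\mathbf S_J\le\mathbf P_J$.

**(b)** Suppose that $f=\mathbf P_Jf$, $\|f\|=O(1)$ and $\langle f,(\mathbf I-\mathbf S_J)f\rangle=O(\epsilon)$ along a subsequence. Then, along a further subsequence, $Vf\to f_\infty\in H^1$ in $L^2$, and
$$
\mathcal E_J(f_\infty)\le\liminf\epsilon^{-1}\langle f,(\mathbf I-\mathbf S_J)f\rangle .
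$$

**(c)** For $\phi\in\mathcal D$, we have $\|\phi-\mathbf P_J\phi\|=O(\epsilon)$ and
$$
\limsup\epsilon^{-1}\langle\phi,(\mathbf S_J^\dagger-\mathbf P_J)\phi\rangle\le\mathcal E_J(\phi).
$$

*The leaves.* Let $J=\{t\}$ and $\mathbf L=(\mathbf I-\mathbf W_t)/\epsilon\ge0$. Statement (a) is immediate. For $f=\mathbf P_Jf$, the normalized energy in (b) equals $(1+o(1))\langle f,\mathbf Lf\rangle$, so compactness follows from Proposition A.3(iii). For $\phi\in\mathcal D$, Proposition A.3(i) gives
$$
\langle f,\mathbf Lf\rangle\ge2\langle f,\mathbf L\phi\rangle-\langle\phi,\mathbf L\phi\rangle\longrightarrow2\langle f_\infty,\mathcal L_t\phi\rangle-\mathcal E_J(\phi).
$$
Taking the supremum over $\phi$ proves (b). Statement (c) follows from Proposition A.3(i) and the bounds
$$
\|\phi-\mathbf P_J\phi\|\le C\epsilon\|\mathbf L\phi\|,\qquad\mathbf S_J^\dagger-\mathbf P_J\le\epsilon\mathbf L+\delta^{-1}\epsilon^2\mathbf L^2 .
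$$

*The induction step.* We use the notation of (4). Statement (a) follows from monotonicity.

For $\phi\in\mathcal D$, put $y_\pm=\mathbf U_\pm^\top\phi$. By (c) for the halves, $\phi=\mathbf U_\pm y_\pm+O(\epsilon)$. Hence $y_\pm=\cos\boldsymbol\Theta\,y_\mp+O(\epsilon)$. Subtracting gives $(\mathbf I+\cos\boldsymbol\Theta)(y_+-y_-)=O(\epsilon)$. Therefore
$$
y_+-y_-=O(\epsilon),\qquad(\mathbf I-\cos\boldsymbol\Theta)y_-=O(\epsilon).
$$
It follows that $\phi=\mathbf U\cos(\boldsymbol\Theta/2)y_-+O(\epsilon)=\mathbf Uy_-+O(\epsilon)$. This proves the first part of (c), and shows that
$$
y:=\mathbf U^\top\phi=y_\pm+O(\epsilon). \tag{11}
$$

The arithmetic–geometric mean inequality gives
$$
\mathbf I-\mathbf R\ge\tfrac12\sum_\pm(\mathbf I-\mathbf R_\pm),\qquad\mathbf R^{-1}-\mathbf I\le\tfrac12\sum_\pm(\mathbf R_\pm^{-1}-\mathbf I). \tag{12}
$$
By (a) and (11), $\|(\mathbf R_\pm^{-1}-\mathbf I)^{1/2}(y-y_\pm)\|=O(\epsilon/\sqrt\delta)=o(\sqrt\epsilon)$. The second inequality in (12) therefore completes (c).

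For (b), write $f=\mathbf Uw$ and put $f_\pm=\mathbf U_\pm w$. By the first inequality in (12), both $f_\pm$ satisfy the hypothesis of (b) for $J_\pm$. Thus $Vf_\pm$ converge along a subsequence. By (11), $\langle f-f_\pm,\phi\rangle\to0$ for every $\phi$ in the dense space $\mathcal D$. The two limits therefore coincide, and $Vf$ converges weakly to the same limit. The convergence is strong because $\|f\|=\|f_\pm\|$. The lower bound in (b) now follows from (12).

*Spectral convergence.* Since $\mathbf P_J-\mathbf S_J\le\mathbf S_J^\dagger-\mathbf P_J$, statements (b) and (c) give
$$
\epsilon^{-1}\langle\mathbf P_J\phi,(\mathbf I-\mathbf S_J)\mathbf P_J\phi\rangle\longrightarrow\mathcal E_J(\phi)\qquad(\phi\in\mathcal D). \tag{13}
$$
Polarize (13) and apply the min–max principle to the projections of the first $k$ eigenfunctions. This gives $\limsup(1-\lambda_k(\mathbf S_J))/\epsilon\le\nu_k$.

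By (b), the $k$ leading eigenvectors then have orthonormal subsequential limits $\phi_1,\dots,\phi_k$. Applying (b) to their linear combinations gives the reverse inequality for the lower limit. Finally, $\mathcal E_J(\phi_j)\le\nu_j$ for every $j\le k$, which inductively forces $\mathcal L_J\phi_j=\nu_j\phi_j$.

*The details.* We have $\langle\phi,\mathbf F_J\phi\rangle=\langle y_-,\mathrm{Log}_{\mathbf R}(\mathbf R_-)y_-\rangle$. By (1), this lies between $\langle y_-,(\mathbf R-\mathbf R_+)y_-\rangle$ and $\langle y_-,(\mathbf R_--\mathbf R)y_-\rangle$. By (11) and (13), both bounds, divided by $\epsilon$, tend to $\frac12(\mathcal E_{J_+}(\phi)-\mathcal E_{J_-}(\phi))$. Polarization concludes the proof. $\square$

### 6.3 The High-pass Operator and Lyapunov Exponents

Theorem 2 describes $\mathbf F_J$ on smooth functions, where its quadratic form is of order $\epsilon$. The embedding in [21] uses its leading eigenvectors, which are described next. For a set $O\subseteq\mathcal M$, let $\mathbf 1_O$ denote multiplication by its indicator.

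**Theorem 3.** *Assume the setting of Theorem 2, case (R), and let $|J|\ge2$. For $\lambda>0$, let $\mathbf Q^\pm_\lambda$ be the projection onto the eigenvectors of $\pm\mathbf F_J$ with eigenvalues at least $\lambda$. Almost surely, for every $\lambda>0$ and every nonempty open $O\subseteq\mathcal M$,*
$$
\|\mathbf 1_O\mathbf Q^\pm_\lambda\|\longrightarrow\begin{cases}1,&\text{if }\ e^{-1}\sup_O\tanh\Lambda^\pm_J>\lambda,\\[2pt]0,&\text{if }\ e^{-1}\sup_O\tanh\Lambda^\pm_J<\lambda.\end{cases}
$$
*If $\max\Lambda_J^\pm>0$, then for every fixed $k$,*
$$
\lambda_k(\pm\mathbf F_J)\longrightarrow e^{-1}\tanh\big(\max_{\mathcal M}\Lambda_J^\pm\big).
$$

Thus the spectral subspaces of $\mathbf F_J$ determine the positive superlevel sets of the Lyapunov exponent fields. Negative eigenvalues correspond to forward time, and positive eigenvalues to backward time.

*Proof.* **A symbol calculus.** We use the following facts from [24, Chapters 13–14], with semiclassical parameter $\sqrt\epsilon$. The operator $e^{-\epsilon\mathcal L_t}=q_t^{-1/2}e^{\epsilon\Delta_t}q_t^{1/2}$ is pseudodifferential of order $-\infty$, with principal symbol $e^{-H_t}$. Principal symbols multiply under composition. The norm of such an operator tends to the supremum of the modulus of its principal symbol.

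Consider a noncommutative polynomial in the $\mathbf W_t$ and in multiplications by smooth functions $\chi$, in which each monomial contains some $\mathbf W_t$. By Proposition A.3(ii), its norm tends to the supremum norm of the function on $T^*\mathcal M$ obtained by replacing $\mathbf W_t$ with $e^{-H_t}$.

Let $\mathcal C\subset C_0(T^*\mathcal M)$ be the closure of these functions. Let $\mathfrak B$ be the $C^*$-algebra of bounded matrix sequences modulo those tending to zero in norm. We obtain an isometric $*$-homomorphism $\mathrm{Op}:\mathcal C\to\mathfrak B$, which we extend by $\mathrm{Op}(1)=[\mathbf I]$. Write $\mathbf X\sim s$ when $[\mathbf X]=\mathrm{Op}(s)$.

This relation respects algebraic operations and continuous functional calculus. If $\mathbf X\sim s\in\mathcal C$, then $\|\chi\mathbf X\|\to\sup|\chi s|$. Since $\delta\to0$, we have $\mathbf A_t\sim e^{-H_t}$.

**The symbol of a geometric mean.** Let $\mathfrak m$ be any iterated composition of the operations $\#_p$. On scalars it has the form $\prod_t s_t^{p_t}$ with $\sum_t p_t=1$. We claim that
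$$
\mathbf M:=\mathfrak m(\mathbf A_1,\dots,\mathbf A_T)\sim s:=e^{-\sum_tp_tH_t}. \tag{14}
$$
This needs an argument, because the mean is discontinuous at singular matrices.

First suppose that $\mathbf X_t\sim s_t$ are SPD. For fixed $\eta>0$, monotonicity and functional calculus give
$$
\mathfrak m\big((\mathbf X_t)_t\big)\le\mathfrak m\big((\mathbf X_t+\eta\mathbf I)_t\big)\sim\prod_t(s_t+\eta)^{p_t}.
$$
Letting $\eta\to0$, we obtain
$$
\big[\mathfrak m\big((\mathbf X_t)_t\big)\big]\le\mathrm{Op}\Big(\prod_ts_t^{p_t}\Big). \tag{15}
$$
In particular, $[\mathbf M]\le\mathrm{Op}(s)$.

For the reverse inequality, put $\boldsymbol\Pi=\mathbf A_1\cdots\mathbf A_T\sim\varpi:=e^{-\sum_tH_t}$. Let $\boldsymbol\Pi_t$ be the same product with $\mathbf A_t$ omitted. Proposition A.3(iv) gives $\boldsymbol\Pi=\mathbf A_t\boldsymbol\Pi_t+O(\sigma)$. Hence, by (R),
$$
\boldsymbol\Pi^\top\mathbf A_t^{-1}\boldsymbol\Pi=\boldsymbol\Pi_t^\top\mathbf A_t\boldsymbol\Pi_t+O(\sigma+\sigma^2/\delta)\sim\varpi^2e^{H_t}.
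$$
The mean commutes with congruence and inversion, so (15) yields
$$
[\boldsymbol\Pi^\top\mathbf M^{-1}\boldsymbol\Pi]\le\mathrm{Op}(\varpi^2/s).
$$
Every matrix $\mathbf X$ satisfies $\mathbf M\ge\mathbf X+\mathbf X^*-\mathbf X^*\mathbf M^{-1}\mathbf X$. Take $\mathbf X=\boldsymbol\Pi\mathbf Z$ with $\mathbf Z\sim s/(\varpi+\eta)$. Then
$$
[\mathbf M]\ge\mathrm{Op}\Big(s-\frac{s\,\eta^2}{(\varpi+\eta)^2}\Big).
$$
The subtracted term tends to zero uniformly as $\eta\to0$, because $s$ vanishes at infinity and $\varpi>0$. This proves (14).

**The symbol of $\mathbf F_J$.** For $0<\eta\le1/4$ and real $x$,
$$
0\le\frac{e^{2\eta x}-1}{2\eta}-x\le C\eta\cosh x .
$$
By (1), uniformly in $N$,
$$
\Big\|\mathbf F_J-\frac{\mathbf S_{J_-}\#_{1/2-\eta}\mathbf S_{J_+}-\mathbf S_J}{2\eta}\Big\|\le C\eta .
$$
The same bound holds for the corresponding scalar functions. Applying (14) and letting $\eta\to0$ gives
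$$
\mathbf F_J\sim\mathfrak f:=\tfrac12(H_{J_+}-H_{J_-})\,e^{-(H_{J_+}+H_{J_-})/2}. \tag{16}
$$
On each ray in $T_x^*\mathcal M$, the extremum of $\mathfrak f$ occurs at $H_{J_+}+H_{J_-}=2$. Its value is $e^{-1}(H_{J_+}-H_{J_-})/(H_{J_+}+H_{J_-})$. Therefore
$$
\max_\xi\big(\pm\mathfrak f(x,\xi)\big)=\max\big\{0,\ e^{-1}\tanh\Lambda_J^\pm(x)\big\}.
$$

**Eigenvectors and eigenvalues.** We treat the plus sign; the other is identical. For continuous $\varphi$ with $\varphi(0)=0$, (16) gives $\|\chi\varphi(\mathbf F_J)\|\to\sup|\chi\cdot\varphi(\mathfrak f)|$.

In the first case of the theorem, choose $0\le\chi\le1_O$ and $0\le\varphi\le1_{[\lambda,\infty)}$ so that this supremum is $1$. Then $\|\mathbf 1_O\mathbf Q_\lambda^+\|\ge\|\chi\varphi(\mathbf F_J)\|\to1$.

In the second case, choose $\chi=1$ on $O$ and $\varphi=1$ on $[\lambda,\infty)$ so that the supremum is $0$. Then $\|\mathbf 1_O\mathbf Q^+_\lambda\|\le\|\chi\varphi(\mathbf F_J)\|\to0$.

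Taking $O=\mathcal M$ gives the upper bound for the eigenvalues. For the lower bound, let $0<\lambda<e^{-1}\tanh\max\Lambda_J^+$. There are $k$ disjoint open sets $O_j$ in the first case, and
$$
\operatorname{rank}\mathbf Q_\lambda^+=\operatorname{tr}\mathbf Q_\lambda^+\ge\sum_{j\le k}\|\mathbf 1_{O_j}\mathbf Q_\lambda^+\|^2\longrightarrow k .
$$
Hence $\lambda_k(\mathbf F_J)\ge\lambda$ eventually. $\square$

## 7 Conclusions

We identified the continuum limit of Riemannian composition of diffusion operators. The exact composition converges to zero. After regularization, the low-pass operator recovers the dynamic Laplacian and the tree recovers the Haar transform of the evolving Laplacian. With a ridge, the high-pass operator also recovers the finite-time Lyapunov exponents.

Several questions remain. For $\delta=N^{-\beta}$, we proved consistency when $0<\beta<2\alpha$ and collapse when $\beta$ is large, but we did not locate the transition. Theorem 1 concerns exact arithmetic and gives no explicit sample size at which the collapse becomes visible. Our results also do not cover fixed kernel scales, manifolds with boundary, or the extreme eigenvalues of the fixed-rank version of $\mathbf F$.

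## Appendix A: Additional Statements

**Proposition A.1** (Test curves). *Let $\iota_1,\iota_2$ be nowhere congruent. There are constants $c,k_0>0$ and curves $\gamma_x$, $x\in\mathcal M$, defined on a common interval and uniformly bounded in each $C^k$, such that $\gamma_x(0)=x$,*
$$
|(\iota_t\circ\gamma_x)'(0)|^2\ge c\quad(t=1,2),\qquad\big|\partial_s^{k_1}\partial_{s'}^{k_2}\Gamma(\gamma_x(s),\gamma_x(s'))\big|_{s=s'=0}\ge c
$$
*for some $k_1,k_2\le k_0$ depending on $x$.*

*Proof.* In a chart centered at $x$, consider $\gamma(s)=sv+s^2v'$. Let $\Gamma_k$ be a nonzero homogeneous Taylor term of $\Gamma$ at $(x,x)$.

The polynomial $\Gamma_k(\gamma(s),\gamma(s'))$ in $(s,s',v,v')$ is nonzero, as is seen by taking $s=1$ and $s'=-1$. Thus one of its coefficients in $(s,s')$ is a nonzero polynomial in $(v,v')$. This polynomial is the degree-$k$ part of the corresponding Taylor coefficient of $\Gamma(\gamma(s),\gamma(s'))$. That coefficient is therefore nonzero for generic $(v,v')$.

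Generic $v$ also satisfies $d\iota_t(v)\ne0$. By continuity, translates of $\gamma$ work in a neighborhood of $x$, and compactness finishes the proof. $\square$

**Proposition A.2** (Small values). *Let $k\le3$ and $M_0\ge2$. Let $\Psi:\mathcal M^N\to\mathbb C^k$ be smooth, with first and second partial derivatives bounded by $M_0$ in a fixed finite atlas of coordinate cubes. Let $E$ be the set of samples at which $\max_j|\nabla_{x_j}(\theta\cdot\Psi)|\ge1/M_0$ for every unit $\theta\in\mathbb C^k$. Then*
$$
\mathbb P(E,\ |\Psi|\le\tau)\le(NM_0)^C\tau^k\qquad(\tau>0),
$$
*where $C$ depends only on $\mathcal M$, $\mu$ and the atlas.*

*Proof.* On $E$, the complex $k\times Nd$ Jacobian has smallest singular value at least $c/M_0$. By the Cauchy–Binet formula, some $k\times k$ submatrix has smallest singular value at least $\kappa=(NM_0)^{-C}$.

There are $O(N^k)$ choices of the $k$ real coordinates and of the charts containing them. Fix one choice and all the remaining coordinates. Divide the resulting $k$-dimensional cube into $O((M_0/\kappa)^k)$ cubes of side at most $c\kappa/M_0$.

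On a small cube containing a point where the singular value bound holds, $|\Psi(u)-\Psi(u')|\ge\frac\kappa2|u-u'|$. The part of that cube where $|\Psi|\le\tau$ thus has diameter at most $4\tau/\kappa$. Sum the volumes and integrate over the remaining coordinates, using that the at most three sample points involved have bounded densities. $\square$

The last statement collects estimates for the uncomposed operators. Parts (i)–(iii) are variants of known results [7, 9, 12, 13]; we prove them for the normalization (3).

**Proposition A.3.** *Let the views be embeddings and let $0<\alpha<1/(d+4)$. The following hold almost surely.*

*(i) For each fixed smooth $\phi$, $\ \epsilon^{-1}(\mathbf I-\mathbf W_t)\phi-\mathcal L_t\phi\to0$ uniformly on the sample.*

*(ii) There are maps $\mathcal T$ transporting $\mu$ to the empirical measure with displacement $o(\sigma)$. The isometries $Vf=f\circ\mathcal T$ satisfy $\|V\chi-\chi V\|\to0$ for smooth $\chi$, and $\|V\mathbf W_tV^*-e^{-\epsilon\mathcal L_t}\|\to0$.*

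*(iii) If $\|f\|=O(1)$ and $\langle f,(\mathbf I-\mathbf W_t)f\rangle=O(\epsilon)$, then $Vf$ is precompact in $L^2$, with limits in $H^1$.*

*(iv) $\|\mathbf W_s\mathbf W_t-\mathbf W_t\mathbf W_s\|=O(\sigma)$.*

*Proof.* We omit $t$ where possible. Put $\bar n=N(\pi\sigma^2)^{d/2}$, so that $\sqrt{\log N/\bar n}=o(\epsilon)$.

(i) By [7, Lemma 8], there is a smooth function $\omega$ such that
$$
(\pi\sigma^2)^{-d/2}\int K(\cdot,y)\phi(y)\,d\mathrm{vol}_g(y)=\phi+\epsilon(\Delta+\omega)\phi+O(\epsilon^2).
$$
Bernstein's inequality, conditional on $x_i$, and a union bound give
$$
\bar n^{-1}\sum_jK(x_i,x_j)\phi(x_j)=\big(q\phi+\epsilon(\Delta+\omega)(q\phi)\big)(x_i)+o(\epsilon)
$$
uniformly in $i$. Applying this successively, we obtain on the sample
$$
a=\bar nq\big(1+\epsilon(\omega+\Delta q/q)+o(\epsilon)\big),\qquad b=1-\epsilon\Delta q/q+o(\epsilon).
$$
Thus $ab=\bar nq(1+\epsilon\omega+o(\epsilon))$. Substituting in (3), the terms containing $\omega$ cancel, and (i) follows.

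(ii) For $d\ge2$, [12, Theorem 2] gives transport maps with displacement $O(N^{-1/d}\log N)$, with probability $1-O(N^{-2})$. For $d=1$, the quantile coupling has displacement $O(\sqrt{\log N/N})$ almost surely. Both are $o(\sigma)$, which also proves the assertion about $\chi$.

By the proof of (i),
$$
N\mathbf W_t[i,j]=(1+O(\epsilon))\,w_t(x_i,x_j),\qquad w_t(x,y)=\frac{(\pi\sigma^2)^{-d/2}K_t(x,y)}{\sqrt{q_t(x)q_t(y)}}. \tag{17}
$$
With respect to $\mu$, the kernel of $V\mathbf W_tV^*$ is therefore $(1+O(\epsilon))w_t(\mathcal Tx,\mathcal Ty)$. The kernel of $e^{-\epsilon\mathcal L_t}$ is the heat kernel divided by $\sqrt{q_t(x)q_t(y)}$.

Write $\mathsf G(x,y)=\sigma^{-d}e^{-c\,\mathrm{dist}(x,y)^2/\sigma^2}$, where $c>0$ may decrease from line to line. By the Gaussian upper bound and the short-time expansion of the heat kernel, both kernels are $O(\mathsf G)$. They differ by $o(\sigma^{-d})$ when $\mathrm{dist}(x,y)/\sigma$ is bounded. Schur's test proves (ii).

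(iii) Put $u=f\sqrt{a/(\bar nb)}=(1+O(\epsilon))q^{1/2}f$. Then
$$
\langle f,(\mathbf I-\mathbf W)f\rangle=\frac{\bar n}{2N}\sum_{i,j}\frac{K(x_i,x_j)}{a(x_i)a(x_j)}(u[i]-u[j])^2\ge c\,\sigma^{-d}\iint_{\mathrm{dist}(x,y)\le\sigma}|Vu(x)-Vu(y)|^2\,d\mu\,d\mu .
$$
Hence a mollification of $Vu$ at scale $\sigma$ is bounded in $H^1$ and lies within $O(\sigma)$ of $Vu$ in $L^2$. Rellich's theorem gives (iii).

(iv) By (17), up to an error $O(\epsilon)$ in norm we may replace $\mathbf W_t$ with the matrix $\mathbf w_t$ whose entries are $w_t(x_i,x_j)/N$. We have $w_s(x,u)w_t(u,y)\le C\,\mathsf G(x,y)\mathsf G(x,u)$. Bernstein's inequality, conditional on $x_i$ and $x_j$, therefore gives
$$
N(\mathbf w_s\mathbf w_t)[i,j]=\int w_s(x_i,u)w_t(u,x_j)\,d\mu(u)+O\big(\sqrt{\log N/\bar n}\big)\,\mathsf G(x_i,x_j).
$$
For points a fixed distance apart, the integral is $O(\sigma)\mathsf G(x_i,x_j)$. For nearby points, use a chart at $x_i$, in which
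$$
w_t(u,u')=\sigma^{-d}\varphi_t\big((u-u')/\sigma\big)+O(\sigma+|u-x_i|)\,\mathsf G(u,u').
$$
Here $\varphi_t$ is the Gaussian determined by $g_t(x_i)$ and $q_t(x_i)$. Freezing the density of $\mu$ as well, the integral becomes a convolution of two Gaussians, with error $O(\sigma)\mathsf G(x_i,x_j)$.

Convolution is commutative, so the entries of the commutator are $O(\sigma)\mathsf G(x_i,x_j)/N$. By the transport bound, $N^{-1}\sum_j\mathsf G(x_i,x_j)=O(1)$. Schur's test proves (iv). $\square$
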